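# Spectral Pruning for Recurrent Neural Networks at the Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral pruning compresses a recurrent neural network (RNN) by using the covariance matrix of its hidden states. The known generalization error bound for this method contains a factor of order $m^{T/2}$, where $m$ is the original width and $T$ is the sequence length, even when the trained RNN is a contraction. We determine how many nodes must be kept to avoid exponential growth in $T$. Let $N$ bound the degrees of freedom, and let $\gamma<1$ be the contraction factor. For every nondecreasing Lipschitz activation, we give a deterministic pruning algorithm that keeps $O(N\min\{N,(1-\gamma)^{-1}\})$ nodes and has a generalization error bound uniform in $T$. For the ReLU, this width is necessary in the worst case, even if the recurrent and output weights are retrained. For general Lipschitz activations, the optimal width is of order $N\min\{N,(1-\gamma)^{-2}\}$. Our main bound also covers noncontracting RNNs, and it improves the confidence level, the bias term, and the order of the variance term in the earlier bound.

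## 1 Introduction

An RNN applies the same weights at every time step. An error caused by pruning is therefore fed back through the pruned network, and a good approximation of one step need not give a good approximation of a sequence.

Furuya et al. [10] extended the spectral pruning of Suzuki et al. [17] to RNNs. Let $\widehat N(\lambda)$ be the degrees of freedom of the hidden covariance matrix. Their main result ([10, Theorem 4.8]) samples $m^\sharp\ge5\widehat N(\lambda)\log(16\widehat N(\lambda)/\widetilde\delta)$ of the $m$ nodes of a trained RNN $\widehat f$. It bounds the generalization error of the compressed RNN $f^\sharp$ by

$$
\Psi_j(f^\sharp)\lesssim\widehat\Psi_j(\widehat f)+\sqrt\lambda+\frac{(m^\sharp)^{5/4}}{\sqrt n}. \tag{1.1}
$$

The guaranteed probability is $(1-2e^{-\delta})\widetilde\delta<1/2$. In the exact statement ([10, Theorem F.1]), the coefficient of $\sqrt\lambda$ is at least of order

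$$
1+T\,\Gamma_0\max\{1,\Gamma_0^{T-2}\},\qquad \Gamma_0:=2\sqrt m\,\rho_\sigma\widehat R_h. \tag{1.2}
$$

Here $\rho_\sigma$ is the Lipschitz constant of the activation and $\widehat R_h$ bounds the Frobenius norm of the recurrent matrix $\widehat W^h$. For a ReLU network with an orthogonal recurrent matrix, $\Gamma_0\ge2m$, although the network itself never amplifies a perturbation.

We keep the form of the compressed RNN but change the choice of the nodes and of the reconstruction matrix. Let $\gamma\ge\rho_\sigma\|\widehat W^h\|_{op}$ and $N\ge\max\{1,\widehat N(\lambda)\}$. For nondecreasing activations and $m^\sharp\ge12N$, we replace $\Gamma_0$ by

$$
\Gamma=\gamma\,\frac{m^\sharp+6N}{m^\sharp-6N}.
$$

The sparsification that we use distorts the Euclidean norm by an amount of order $\sqrt{N/m^\sharp}$. Our key observation is that a monotone activation cancels this distortion to first order. We then show that the remaining loss, of order $N/m^\sharp$, cannot be avoided.

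Our contributions are as follows.

- We give a deterministic pruning algorithm (Section 3) and a generalization error bound for it under the assumptions of [10] (Theorem 4.5). The bound holds with probability $1-e^{-\delta}$. In the variance term, $(m^\sharp)^{5/4}$ becomes $\sqrt{m^\sharp N}$, up to logarithms and for fixed input dimension.
- For $\gamma\le1$, put $\tau=\min\{T,(1-\gamma)^{-1}\}$. For nondecreasing activations, $30N\tau$ nodes give a bias of order $\sqrt{\lambda N\tau}$ (Corollary 4.7). This order is optimal (Theorem 5.3).
- We prove matching lower bounds on the growth rate $\Gamma$ and on the width (Theorem 5.1 and Corollary 5.2). They apply to every method that keeps the input weights of the selected nodes, and they separate monotone from general activations.

## 2 Related Works

The bounds of [10, 17] rest on the leverage score sampling theorem of Bach [1]. In a feedforward network, the nodes can be chosen separately for each layer. In an RNN, one set of nodes must serve at all times, and our lower bounds measure the cost of this restriction. We know of no later improvement of (1.1).

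Generalization error bounds for unpruned RNNs are given in [5, 6, 18], and contracting RNNs are studied in [13]. Our variance estimate follows the parameter covering method of Chen et al. [5]. Their norm-based bounds do not suffice here, because the compressed recurrent matrix may have operator norm larger than one even when the compressed dynamics contract.

Reconstructing a nonlinear term from a few coordinates is classical in model reduction. Examples are gappy POD [8], discrete empirical interpolation [4], and sampling with positive weights [9]. Such methods are applied to neural ODEs in [12]. Shakib [16] reduces the state dimension of recurrent equilibrium networks while preserving contraction, and leaves the reduction of the number of neurons to future work. Expressing monotonicity as a quadratic constraint, as we do in Lemma B.2, is standard for these networks [15].

We select nodes by the barrier method of Batson, Spielman and Srivastava [2], in the stable rank form due to Cohen, Nelson and Woodruff [7]. See [3] for a recent dimension-independent version with applications to least squares. We claim no novelty for this tool. Our width lower bound uses two familiar ideas: the low-degree vertex in the lower bound of [2], and unstable zero dynamics as an obstruction to state estimation [11].

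## 3 Pruning Algorithm

We are given $n$ i.i.d. sequences $(x^i_t,y^i_t)_{t=1}^T$ in $\mathbb R^{d_x}\times\mathbb R^{d_y}$ and a trained RNN

$$
\widehat f_t=\widehat W^o\widehat h_t+\widehat b^o,\qquad
\widehat h_t=\sigma(\widehat W^h\widehat h_{t-1}+\widehat W^ix_t+\widehat b^{hi})\in\mathbb R^m,\qquad \widehat h_0=0.
$$

The activation $\sigma$ acts coordinatewise and is $\rho_\sigma$-Lipschitz. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_{n,T}^2=\frac1{nT}\sum_{i,t}\|u^i_t\|^2$. A subscript $J$ selects the rows indexed by $J\subset[m]$. The letters $C,c$ denote positive absolute constants.

The covariance matrix and the degrees of freedom are

$$
\widehat\Sigma=\frac1{nT}\sum_{i,t}\widehat h^i_t(\widehat h^i_t)^\top,\qquad
\widehat N(\lambda)=\mathrm{Tr}\big[\widehat\Sigma(\widehat\Sigma+\lambda I)^{-1}\big].
$$

Fix a real number $N\ge1$, an integer $m^\sharp$ with $12N\le m^\sharp\le m$, and $\gamma>0$ with $\rho_\sigma\|\widehat W^h\|_{op}\le\gamma$. Let $\lambda>0$ satisfy $\widehat N(\lambda)\le N$, and put

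$$
\xi=N/m^\sharp,\qquad \epsilon=\sqrt{5\xi}\le\sqrt{5/12},\qquad W=\rho_\sigma\widehat W^h/\gamma .
$$

**(i) Subspaces.** Let $V$ be spanned by the eigenvectors of $\widehat\Sigma$ with eigenvalue larger than $\lambda$. Let $k=\dim V$, and let $P$ be the orthogonal projection onto $V$. Put $E=V+WV$. Let the columns of $U$ be an orthonormal basis of $E$, and write $P_E=UU^\top$. The discarded part of the covariance is described by

$$
X=\big((I-P)\widehat\Sigma/\lambda\big)^{1/2},\qquad Y=WX.
$$

Since $\min\{1,\mu/\lambda\}\le2\mu/(\mu+\lambda)$ for $\mu\ge0$, we have

$$
\|X\|_{op}\le1,\qquad k+\|X\|_F^2\le2N. \tag{3.1}
$$

**(ii) Node selection.** For a matrix $Z$ with $m$ rows, let $\ell(Z)\in\mathbb R^m$ have entries $\|Z_{j,:}\|/(\sqrt5\|Z\|_F)$. With the convention $0/0=0$, form

$$
\Phi=\Big[\,U,\ X,\ \sqrt{N/5}\,\frac{Y}{\|Y\|_F},\ \ell(Y),\ \ell(\widehat W^i),\ \ell(\widehat b^{hi}),\ \ell(\mathbf 1)\Big].
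$$

By (3.1), $\|\Phi\|_F^2\le2k+(2N-k)+N/5+4/5\le5N=\epsilon^2m^\sharp$. The greedy procedure in Appendix A finds $S=\mathrm{diag}(s_j)\succeq0$ with at most $m^\sharp$ nonzero entries such that

$$
(1-\epsilon)(\Phi^\top\Phi-\epsilon I)\preceq\Phi^\top S\Phi\preceq(1+\epsilon)(\Phi^\top\Phi+\epsilon I). \tag{3.2}
$$

Let $J$ be a set of $m^\sharp$ indices containing the support of $S$.

**(iii) Compressed RNN.** Put $G=U^\top SU$, whose eigenvalues lie in $[(1-\epsilon)^2,(1+\epsilon)^2]$ by (3.2). The weighted least squares projection onto $E$ is

$$
\Pi=UG^{-1}U^\top S,
$$

with $\Pi=0$ if $k=0$. The reconstruction matrix $A\in\mathbb R^{m\times m^\sharp}$ consists of the columns of $P\Pi$ indexed by $J$. Thus $Au_J=P\Pi u$ for all $u\in\mathbb R^m$. Starting from $h^\sharp_0=0$, define

$$
f^\sharp_t=\widehat W^oA\,h^\sharp_t+\widehat b^o,\qquad
h^\sharp_t=\sigma\big(\widehat W^h_JA\,h^\sharp_{t-1}+\widehat W^i_Jx_t+\widehat b^{hi}_J\big). \tag{3.3}
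$$

> **Algorithm 1 (Stable spectral pruning).**
> **Require:** the data, the trained RNN $\widehat f$, and $N,m^\sharp,\gamma,\lambda$ as above.
> 1. Compute $\widehat\Sigma$, $P$, $U$ and $\Phi$.
> 2. Obtain $S$ and $J$ from $m^\sharp$ steps of the procedure in Appendix A.
> 3. Compute $\Pi$ and $A$.
> 4. Return the RNN (3.3).

**Remark 3.1.** The algorithm is deterministic and uses polynomially many standard matrix operations. Its output is an ordinary RNN with $m^\sharp$ nodes. It differs from the compressed RNN of [10] only in $J$ and $A$.

## 4 Generalization Error Bounds for Compressed RNNs

For a loss $\psi:\mathbb R^2\to[0,\infty)$ and an output component $j$, the training and generalization errors are

$$
\widehat\Psi_j(f)=\frac1{nT}\sum_{i,t}\psi\big(y^i_{t,j},f_t(x^i)_j\big),\qquad
\Psi_j(f)=\mathbb E\Big[\frac1T\sum_t\psi\big(y_{t,j},f_t(x)_j\big)\Big].
$$

We use the assumptions of [10].

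**Assumption 4.1.** Almost surely, $\|x_t\|\le R_x$ and $\psi(y_{t,j},0)\le R_y$. The activation is $\rho_\sigma$-Lipschitz with $\sigma(0)=0$. The loss is $\rho_\psi$-Lipschitz in its second argument.

**Assumption 4.2.** The Frobenius norms of $\widehat W^o,\widehat W^h,\widehat W^i,\widehat b^o,\widehat b^{hi}$ are at most $\widehat R_o,\widehat R_h,\widehat R_i,\widehat R^b_o,\widehat R^b_{hi}$, respectively.

These bounds and the parameters $N,m^\sharp,\gamma$ are fixed before sampling, while $\widehat f$ and $\lambda$ may depend on the data. The condition on $\gamma$ is no additional restriction, since $\gamma=\rho_\sigma\widehat R_h$ is always allowed.

### 4.1 Approximation and estimation errors

Set $a=1$ if $\sigma$ is nondecreasing and $a=1/2$ otherwise. Define

$$
\Gamma=\gamma\,\frac{1+(6N/m^\sharp)^a}{1-(6N/m^\sharp)^a},\qquad
\nu=\min\Big\{N,\frac{\rho_\sigma^2\widehat R_h^2}{\gamma^2}\Big\}. \tag{4.1}
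$$

**Proposition 4.3.** *Under Assumptions 4.1 and 4.2, the map $z\mapsto P\Pi\,\sigma(\widehat W^hz+b)$ is $\Gamma$-Lipschitz on $V$ for every $b\in\mathbb R^m$, and*

$$
\|\widehat f-f^\sharp\|_{n,T}^2\le C\widehat R_o^2\,\lambda\Big(1+\nu\sum_{t=1}^{T-1}\Gamma^{2t}\Big).
$$

The proof is in Appendix B. The first assertion concerns all inputs, including those outside the training set, so it also controls the estimation error. Put

$$
L=\sum_{t=0}^{T-1}\Gamma^t,\qquad \beta=\rho_\sigma(\widehat R_iR_x+\widehat R^b_{hi}),\qquad R_\infty=\widehat R_o\beta L+\widehat R^b_o,
$$

$$
\mathcal V_n(\Gamma)=C\rho_\psi R_\infty\sqrt{\frac{m^\sharp(N+d_x)\log(L\log m)}{n}}+(9\rho_\psi R_\infty+R_y)\sqrt{\frac{\delta}{2n}} .
$$

**Proposition 4.4.** *Let Assumptions 4.1 and 4.2 hold, and fix $j$ and $\delta>0$. With probability at least $1-e^{-\delta}$, every output $f^\sharp$ of Algorithm 1 satisfies $\Psi_j(f^\sharp)\le\widehat\Psi_j(f^\sharp)+\mathcal V_n(\Gamma)$.*

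The proof is in Appendix C.

### 4.2 Error bound for RNNs compressed with Algorithm 1

**Theorem 4.5.** *Let Assumptions 4.1 and 4.2 hold, let $N\ge1$ and $12N\le m^\sharp\le m$, and fix $j$ and $\delta>0$. With probability at least $1-e^{-\delta}$, simultaneously for all $\lambda>0$ with $\widehat N(\lambda)\le N$,*

$$
\Psi_j(f^\sharp)\le\widehat\Psi_j(\widehat f)+C\rho_\psi\widehat R_o\sqrt{\lambda\Big(1+\nu\sum_{t=1}^{T-1}\Gamma^{2t}\Big)}+\mathcal V_n(\Gamma). \tag{4.2}
$$

*Proof.* The Lipschitz property of $\psi$ and the Cauchy–Schwarz inequality give $\widehat\Psi_j(f^\sharp)\le\widehat\Psi_j(\widehat f)+\rho_\psi\|\widehat f-f^\sharp\|_{n,T}$. Apply Propositions 4.3 and 4.4. ∎

As in [10], we call the last two terms of (4.2) the bias and the variance.

**Remark 4.6.** For $m^\sharp\ge12$, the width condition of [10] implies $\widehat N(\lambda)\le m^\sharp/12$. We may then take $N=m^\sharp/12$ and $\gamma=\rho_\sigma\widehat R_h$, which gives $\nu=1$ and $\Gamma<6\gamma<\Gamma_0$. The factor (1.2) is thus replaced by at most $1+\sqrt T\,\Gamma\max\{1,\Gamma^{T-2}\}$, which does not involve $m$. The variance depends on $m$ only through $\log\log m$.

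The gain is largest when $\gamma$ is taken close to $\rho_\sigma\|\widehat W^h\|_{op}$ and is at most one.

**Corollary 4.7.** *Let $\gamma\le1$ and $\tau=\min\{T,(1-\gamma)^{-1}\}$. Suppose that $m^\sharp\ge30N\tau$ if $\sigma$ is nondecreasing, and $m^\sharp\ge150N\tau^2$ otherwise. Then $L\le2\tau$, and the bias in (4.2) is at most $C\rho_\psi\widehat R_o\sqrt{\lambda N\tau}$.*

*Proof.* We have $(6\xi)^a\le1/(5\tau)$, so $\Gamma\le\gamma(1+1/(2\tau))$. If $\tau=T$, then $\Gamma^t\le e^{1/2}$ for $t\le T$. Otherwise $\Gamma\le1-1/(2\tau)$. In both cases $L\le2\tau$ and $\sum_{t<T}\Gamma^{2t}\le3\tau$. ∎

For example, for an orthogonal ReLU network and $m^\sharp\ge30NT$, the factor $T(2m)^{T-1}$ in (1.2) becomes $\sqrt{NT}$. When the memory is very long, a quadratic number of nodes preserves $\gamma$ exactly.

**Proposition 4.8.** *If $m^\sharp\ge15N^2$, then Step 2 of Algorithm 1 can be modified so that Theorem 4.5 holds with (4.2) replaced by*

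$$
\Psi_j(f^\sharp)\le\widehat\Psi_j(\widehat f)+3\rho_\psi\widehat R_o\sqrt{\lambda N}\sum_{t=0}^{T-1}\gamma^t+\mathcal V_n(\gamma).
$$

The proof is in Appendix D.

## 5 Lower Bounds

A *$J$-predictor* is any function $g=(g_t)_{t=1}^T$ that depends on the input only through $(\widehat W^i_Jx_t)_{t=1}^T$. The compressed RNNs of Section 3 and of [10] are $J$-predictors. They remain so after any change of their recurrent weights, output weights and biases.

An *instance with parameters $(\gamma,N,\lambda)$* consists of an RNN $\widehat f$ and a finitely supported input distribution with the following properties.

- The output is scalar, the biases vanish, $\|\widehat W^o\|_F=1$ and $\|\widehat W^h\|_{op}\le\gamma$.
- Every sample from the support satisfies $\widehat N(\lambda)\le N$.

The labels are $y_t=\widehat f_t(x)$ and the loss is $|y-f|$. Thus the training error of $\widehat f$ is zero, and only the bias in (4.2) remains as $n\to\infty$. In this section, $\sigma$ is either the ReLU ($a=1$) or the absolute value ($a=1/2$).

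### 5.1 Growth rate and width

**Theorem 5.1.** *Let $N\le m^\sharp\le N^2/300$ and $0<\gamma\le1$. There are an RNN $\widehat f$ and constants $c_0,T_0,R_x>0$ with the following property. For each $T\ge T_0$, there are $\lambda>0$ and an instance with network $\widehat f$, parameters $(\gamma,N,\lambda)$ and $\|x_t\|\le R_x$, in which every $J$-predictor $g$ with $|J|\le m^\sharp$ satisfies*

$$
\Psi(g)\ge\frac{c_0}{T}\Big[\gamma\Big(1+\frac1{2000}\Big(\frac N{m^\sharp}\Big)^a\Big)\Big]^{T-1}\sqrt\lambda .
$$

The proof is in Appendix E. Throughout the range $12N\le m^\sharp\le N^2/300$, the excess rate $\Gamma/\gamma-1$ in (4.1) is therefore optimal up to an absolute constant. Proposition 4.8 shows that the upper end of this range also has the correct order.

For $\gamma<1$, call a width $m^\sharp$ *sufficient* if there is $K<\infty$ with the following property: for all $T$ and $\lambda$, every instance with parameters $(\gamma,N,\lambda)$ has a $J$-predictor with $|J|\le m^\sharp$ and $\Psi(g)\le K\sqrt\lambda$. Let $m^*(N,\gamma)$ be the least sufficient width.

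**Corollary 5.2.** *For $N\ge1$ and $0<\gamma<1$, up to absolute constants,*

$$
m^*(N,\gamma)\asymp
\begin{cases}
N\min\{N,(1-\gamma)^{-1}\}&\text{for the ReLU},\\
N\min\{N,(1-\gamma)^{-2}\}&\text{for the absolute value}.
\end{cases}
$$

*Proof.* If $m\le m^\sharp$, keep every node. Otherwise the upper bound follows from Corollary 4.7 and Proposition 4.8, with $n$ so large that the variance is at most $\sqrt\lambda$.

For the lower bound, first take $m=\lfloor N\rfloor$, $T=1$, $\widehat W^h=0$, $\widehat W^i=I$ and $\widehat W^o=\mathbf 1^\top/\sqrt m$. Let the input be uniform on zero and the standard basis vectors. This is an instance for every $\lambda>0$, and removing a node causes a positive error independent of $\lambda$. Hence $m^*\ge\lfloor N\rfloor$.

Next put $B=\min\{N^2/300,\ N(4000(1-\gamma))^{-1/a}\}$. For every integer $m^\sharp\in[N,B)$, the bracket in Theorem 5.1 exceeds one, so $m^*>m^\sharp$. The two estimates together give $m^*\ge B/3$. ∎

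In particular, when $N$ is large and $(1-\gamma)^{-1}\gg\log N$, no choice of $O(N\log N)$ nodes and of a reconstruction matrix gives a worst-case bias bound uniform in $T$.

### 5.2 Size of the bias

**Theorem 5.3.** *Let $\sigma$ be the ReLU, $N\ge2$, $1/2\le\gamma\le1$, $T\ge3$ and $\tau=\min\{T,(1-\gamma)^{-1}\}$. For every $m^\sharp\ge1$ and $\lambda>0$, there is an instance with parameters $(\gamma,N,\lambda)$ in which every $J$-predictor $g$ with $|J|\le m^\sharp$ satisfies $\Psi(g)\ge c\sqrt{\lambda N\tau}$.*

This matches Corollary 4.7. The proof is in Appendix F.

## Future Work

We have not shown that the variance term is optimal. Our lower bounds use inputs of dimension larger than $m^\sharp$, and they do not cover methods that retrain the input weights. Theorem 5.1 concerns large $T$, so it does not decide whether the width $NT$ is necessary when $\gamma=1$ and $T\ll N$. A numerical study of Algorithm 1 and an extension to gated networks also remain to be done.

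## References

[1] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.* 18, 2017.

[2] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[3] A. Chkifa, M. Dolbeault, D. Krieg, M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.

[4] S. Chaturantabut, D. C. Sorensen. Nonlinear model reduction via discrete empirical interpolation. *SIAM J. Sci. Comput.* 32, 2010.

[5] M. Chen, X. Li, T. Zhao. On generalization bounds of a family of recurrent neural networks. arXiv:1910.12947, 2019.

[6] X. Cheng, K. Huang, S. Ma. Generalization and risk bounds for recurrent neural networks. arXiv:2411.02784, 2024.

[7] M. B. Cohen, J. Nelson, D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

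[8] R. Everson, L. Sirovich. Karhunen–Loève procedure for gappy data. *J. Opt. Soc. Am. A* 12, 1995.

[9] C. Farhat, T. Chapman, P. Avery. Structure-preserving, stability, and accuracy properties of the energy-conserving sampling and weighting method for the hyper reduction of nonlinear finite element dynamic models. *Int. J. Numer. Methods Eng.* 102, 2015.

[10] T. Furuya, K. Suetake, K. Taniguchi, H. Kusumoto, R. Saiin, T. Daimon. Spectral pruning for recurrent neural networks. *AISTATS*, PMLR 151, 2022. Theorem numbers refer to arXiv:2105.10832.

[11] M. L. J. Hautus. Strong detectability and observers. *Linear Algebra Appl.* 50, 1983.

[12] M. Lehtimäki, L. Paunonen, M.-L. Linne. Accelerating neural ODEs using model order reduction. arXiv:2105.14070, 2021.

[13] J. Miller, M. Hardt. Stable recurrent models. *ICLR*, 2019.

[14] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

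[15] M. Revay, R. Wang, I. R. Manchester. Recurrent equilibrium networks: flexible dynamic models with guaranteed stability and robustness. *IEEE Trans. Automat. Control* 69, 2024.

[16] M. F. Shakib. State dimension reduction of recurrent equilibrium networks with contraction and robustness preservation. arXiv:2508.02843, 2025.

[17] T. Suzuki et al. Spectral pruning: compressing deep neural networks via spectral analysis and its generalization error. *IJCAI*, 2020.

[18] J. Zhang, Q. Lei, I. S. Dhillon. Stabilizing gradients for deep neural networks via efficient SVD parameterization. *ICML*, 2018.

# Appendix

## A Review of the Barrier Method

We reproduce the argument of [2, 7] to obtain the constants in (3.2).

**Lemma A.1.** *Let $0<\epsilon<1$ and $\|\Phi\|_F^2\le\epsilon^2m^\sharp$. Then (3.2) holds for some diagonal $S\succeq0$ with at most $m^\sharp$ nonzero entries.*

*Proof.* We may assume $\Phi\ne0$. After restricting to $(\ker\Phi)^\perp$, the matrix $K=\Phi^\top\Phi$ is invertible. Let $v_j^\top$ be the rows of $\Phi K^{-1/2}$, so that $\sum_jv_jv_j^\top=I$. We maintain positive definite matrices $B_\pm$ with

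$$
\mathrm{Tr}\,B_\pm^{-1}\le\epsilon/(1\pm\epsilon).
$$

This holds for the initial values $B_\pm=m^\sharp\epsilon(1\pm\epsilon)K^{-1}$.

In one step, put $H_\pm=B_\pm\pm(1\pm\epsilon)I$ and

$$
\alpha_j^\pm=\frac{v_j^\top H_\pm^{-2}v_j}{|\mathrm{Tr}\,B_\pm^{-1}-\mathrm{Tr}\,H_\pm^{-1}|}\pm v_j^\top H_\pm^{-1}v_j .
$$

Here $H_-\succ0$, because $B_-\succeq\epsilon^{-1}(1-\epsilon)I$. Suppose that $v_j\ne0$ and $\alpha_j^+\le1/w\le\alpha_j^-$. By the Sherman–Morrison formula, the updates $B_\pm\leftarrow H_\pm\mp wv_jv_j^\top$ then preserve positive definiteness and do not increase $\mathrm{Tr}\,B_\pm^{-1}$.

To find such a $j$, put $t_\pm=\mathrm{Tr}(B_\pm^{-1}H_\pm^{-1})$. The denominators above equal $(1\pm\epsilon)t_\pm$. Since $t_+\ge\mathrm{Tr}\,H_+^{-2}$,

$$
\sum_j\alpha_j^+\le\frac1{1+\epsilon}+\frac\epsilon{1+\epsilon}=1.
$$

With $t'=\mathrm{Tr}(B_-^{-1}H_-^{-2})$, we have $\mathrm{Tr}\,H_-^{-2}=t_-+(1-\epsilon)t'$. The Cauchy–Schwarz inequality gives $(1-\epsilon)t_-^2\le(1-\epsilon)\,t'\,\mathrm{Tr}\,B_-^{-1}\le t'$. Therefore

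$$
\sum_j\alpha_j^-=\frac1{1-\epsilon}+\frac{t'}{t_-}-\mathrm{Tr}\,B_-^{-1}-(1-\epsilon)t_-\ge1.
$$

So suitable $j$ and $w>0$ exist.

After $m^\sharp$ steps, let $s_j$ be the total weight given to $j$, divided by $m^\sharp$. Conjugating the inequalities $B_\pm\succ0$ by $K^{1/2}$ gives (3.2). ∎

## B Proof of Proposition 4.3

Write $\langle u,v\rangle_S=u^\top Sv$ and $\|u\|_S^2=\langle u,u\rangle_S$. The map $\Pi$ is the orthogonal projection onto $E$ for this form. The bounds on $G$ give

$$
(1-\epsilon)\|v\|\le\|v\|_S\le(1+\epsilon)\|v\|\quad(v\in E),\qquad \|\Pi u\|\le3\|u\|_S\quad(u\in\mathbb R^m). \tag{B.1}
$$

**Lemma B.1.** *We have*

$$
\|(\Pi-P_E)X\|_{op}\le C\epsilon,\qquad\|(\Pi-P_E)Y\|_F\le C\epsilon\|Y\|_F.
$$

*Moreover, $\|S^{1/2}Z\|_F^2\le7\|Z\|_F^2$ for $Z\in\{Y,\widehat W^i,\widehat b^{hi},\mathbf 1\}$.*

*Proof.* The last assertion follows from the last four diagonal entries of (3.2), since $(1+\epsilon)(1+5\epsilon)\le7$.

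By (3.2), $\pm\Phi^\top(S-I)\Phi\preceq2\epsilon(\Phi^\top\Phi+I)$. Since $U$ is a block of $\Phi$, the corresponding bilinear estimate yields

$$
\|U^\top(S-I)\Phi u\|^2\le8\epsilon^2(\|\Phi u\|^2+\|u\|^2).
$$

We also have $\|G-I\|_{op}\le3\epsilon$, $\|G^{-1}\|_{op}\le9$, and

$$
\Pi-P_E=UG^{-1}\{U^\top(S-I)-(G-I)U^\top\}.
$$

Hence $\|(\Pi-P_E)\Phi u\|^2\le C\epsilon^2(\|\Phi u\|^2+\|u\|^2)$. Restricting $u$ to the second block proves the assertion about $X$. Restricting it to the third block gives

$$
\|(\Pi-P_E)Yu\|^2\le C\epsilon^2\big(\|Yu\|^2+5\|Y\|_F^2\|u\|^2/N\big).
$$

Sum this over an orthonormal basis of the row space of $(\Pi-P_E)Y$. That space has dimension at most $\dim E\le4N$, which proves the assertion about $Y$. ∎

Put $q=(1+(5\xi)^a)/(1-(5\xi)^a)$. Since $(6\xi)^a-(5\xi)^a\ge\xi/2$, we have

$$
\frac{\Gamma}{\gamma q}=1+\frac{2\{(6\xi)^a-(5\xi)^a\}}{(1-(6\xi)^a)(1+(5\xi)^a)}\ge1+\xi. \tag{B.2}
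$$

The next lemma is where monotonicity is used.

**Lemma B.2.** *Let $D$ be diagonal, with entries in $[0,1]$ if $a=1$ and in $[-1,1]$ if $a=1/2$. Then, for all $u\in\mathbb R^m$,*

$$
\|\Pi Du\|^2\le q^2\big(\|\Pi u\|^2+\|u-\Pi u\|_S^2\big).
$$

*Proof.* Put $w=\Pi Du$, $v=\Pi u$ and $\Delta=\|u-v\|_S^2$, so that $\|u\|_S^2=\|v\|_S^2+\Delta$.

If $a=1/2$, then $q=(1+\epsilon)/(1-\epsilon)$. The claim follows from $\|w\|_S\le\|Du\|_S\le\|u\|_S$ and (B.1).

Let $a=1$. The entries of $2D-I$ lie in $[-1,1]$, so $\|2w-v\|_S^2\le\|v\|_S^2+\Delta$. Equivalently, $\langle w,w-v\rangle_S\le\Delta/4$. Put $\omega=2\epsilon/(1+\epsilon^2)$. Since $\|G-(1+\epsilon^2)I\|_{op}\le2\epsilon$,

$$
\begin{aligned}
\|w\|^2+\|w-v\|^2-\|v\|^2=2\langle w,w-v\rangle
&\le2\omega\|w\|\,\|w-v\|+\Delta/2\\
&\le\omega^2\|w\|^2+\|w-v\|^2+\Delta/2 .
\end{aligned}
$$

The terms $\|w-v\|^2$ cancel, and $1-\omega^2=q^{-2}$. ∎

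The following form of the Pythagorean theorem lets us add the errors of different time steps in squares.

**Lemma B.3.** *There is a matrix $Z_0$ with $\|Z_0\|_F\le\|WP\|_F$ such that, for all $w\in V$ and $r\perp V$,*

$$
\|W(w+r)\|^2\le\|w\|^2+\|Wr\|^2+\|Z_0r\|^2.
$$

*Proof.* Let $K=W^\top W$, $K_1=PKP$ and $K_2=(I-P)KP$. From $K^2\preceq K$ we get $K_2^\top K_2\preceq K_1-K_1^2$. Thus $K_2=OK_1^{1/2}(I-K_1)^{1/2}$ for some $O$ with $\|O\|_{op}\le1$. Put $Z_0=K_1^{1/2}O^\top$. Then $\|Z_0\|_F^2\le\mathrm{Tr}\,K_1=\|WP\|_F^2$, and

$$
2\langle Wr,Ww\rangle=2\langle Z_0r,(I-K_1)^{1/2}w\rangle\le\|Z_0r\|^2+\|w\|^2-\|Ww\|^2.\qquad∎
$$

*Proof of Proposition 4.3.* For any $z,z',b\in\mathbb R^m$, there is a matrix $D$ as in Lemma B.2 such that

$$
\sigma(\widehat W^hz+b)-\sigma(\widehat W^hz'+b)=\gamma DW(z-z'). \tag{B.3}
$$

If $z,z'\in V$, then $W(z-z')\in E$. Lemma B.2 therefore gives the Lipschitz constant $\gamma q\le\Gamma$.

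For the second assertion, put $z_t=Ah^\sharp_t\in V$. By (3.3),

$$
z_t=P\Pi\,\sigma(\widehat W^hz_{t-1}+\widehat W^ix_t+\widehat b^{hi}).
$$

Define $r_t=(I-P)\widehat h_t$, $w_t=P\Pi\widehat h_t-z_t\in V$ and $u_t=W(\widehat h_t-z_t)$. Then $w_1=0$. By the definitions and (B.3),

$$
\widehat h_t-z_t=w_t+r_t-P\Pi r_t,\qquad w_{t+1}=\gamma P\Pi D_tu_t. \tag{B.4}
$$

Since $u_t-Wr_t\in E$, we have

$$
\|u_t-\Pi u_t\|_S\le\|Wr_t\|_S,\qquad\Pi u_t=P_Eu_t+(\Pi-P_E)Wr_t .
$$

Young's inequality gives

$$
\begin{aligned}
\|\Pi u_t\|^2&\le(1+\xi)\big(\|u_t\|^2+\xi^{-1}\|(\Pi-P_E)Wr_t\|^2\big),\\
\|u_t\|^2&\le(1+\xi)\big(\|W(w_t+r_t)\|^2+\xi^{-1}\|WP\Pi r_t\|^2\big).
\end{aligned}
$$

Combining these estimates with Lemmas B.2 and B.3 and with (B.2), we obtain

$$
\|w_{t+1}\|^2\le\Gamma^2\big(\|w_t\|^2+Q(r_t)\big), \tag{B.5}
$$

where

$$
Q(r)=\|Wr\|^2+\|Z_0r\|^2+\|Wr\|_S^2+\xi^{-1}\|WP\Pi r\|^2+\xi^{-1}\|(\Pi-P_E)Wr\|^2 .
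$$

We now average $Q$ over the data. For every matrix $B$, we have $\|Br\|_{n,T}^2=\lambda\|BX\|_F^2$. By (3.1), both $\|Y\|_F^2$ and $\|WP\|_F^2$ are at most $\min\{2N,\|W\|_F^2\}\le2\nu$. Since $PP_EX=PX=0$, Lemma B.1 gives

$$
\|P\Pi X\|_{op}\le C\epsilon,\qquad\|WP\Pi X\|_F^2\le C\epsilon^2\nu.
$$

The remaining terms of $Q$ are bounded directly by Lemmas B.1 and B.3. As $\epsilon^2=5\xi$, we conclude that $\frac1{nT}\sum_{i,t}Q(r^i_t)\le C\lambda\nu$.

Iterating (B.5) gives $\|w_t\|^2\le\sum_{l=1}^{t-1}\Gamma^{2l}Q(r_{t-l})$, and hence

$$
\|w\|_{n,T}^2\le C\lambda\nu\sum_{l=1}^{T-1}\Gamma^{2l}.
$$

Finally, $\widehat f_t-f^\sharp_t=\widehat W^ow_t+\widehat W^o(I-P\Pi)r_t$, and the squared empirical norm of the last term is

$$
\lambda\|\widehat W^o(I-P\Pi)X\|_F^2\le C\lambda\widehat R_o^2.\qquad∎
$$

## C Proof of Proposition 4.4

**A class independent of the data.** Let $k_0=\lfloor2N\rfloor$. For $d\in[1,m]^{m^\sharp}$, define the $1$-Lipschitz map $\sigma_d$ by $\sigma_d(u)_l=d_l\,\sigma(u_l/(\rho_\sigma d_l))$. Let $\mathcal F$ consist of the maps $x\mapsto(B_5\zeta_t+B_6)_{t=1}^T$, where $\zeta_0=0\in\mathbb R^{k_0}$ and

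$$
\zeta_t=F(\zeta_{t-1},x_t),\qquad F(\zeta,x)=B_1\sigma_d(B_2\zeta+B_3x+B_4).
$$

We require $F(\cdot,x)$ to be $\Gamma$-Lipschitz for every $x$. We also require the operator norms of $B_1,\dots,B_6$ to be at most

$$
3,\quad2\gamma,\quad3\rho_\sigma\widehat R_i,\quad3\rho_\sigma\widehat R^b_{hi},\quad\widehat R_o,\quad\widehat R^b_o, \tag{C.1}
$$

respectively.

We claim that the $j$-th component of $f^\sharp$ belongs to $\mathcal F$. Let $O\in\mathbb R^{m\times k_0}$ consist of an orthonormal basis of $V$, padded with zero columns. For $l\in J$, put $d_l=\max\{1,\sqrt{s_l}\}$. Lemma B.1 gives $d_l\le\sqrt{7m}\le m$. With $\Omega=\mathrm{diag}(d)$, take

$$
B_1=O^\top A\Omega^{-1},\quad B_2=\gamma\Omega W_JO,\quad B_3=\rho_\sigma\Omega\widehat W^i_J,\quad B_4=\rho_\sigma\Omega\widehat b^{hi}_J,\quad B_5=\widehat W^o_{j,:}O,\quad B_6=\widehat b^o_j .
$$

Then $\zeta_t=O^\top z_t$. The Lipschitz condition follows from Proposition 4.3. The bounds (C.1) follow from (B.1), Lemma B.1, and

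$$
\|u\|_S^2\le\|\Omega u_J\|^2\le\|u\|^2+\|u\|_S^2.
$$

**Covering number.** For a member of $\mathcal F$, we have $\|F(0,x_t)\|\le9\beta$, so $\|\zeta_t\|\le9\beta\sum_{l<t}\Gamma^l$. Since $\gamma\le\Gamma$, the argument of $\sigma_d$ has norm at most $18\beta L$. The output is bounded by $9R_\infty$.

For scalars $d\ge d'>0$ and $u\in\mathbb R$,

$$
\Big|d\,\sigma\Big(\frac u{\rho_\sigma d}\Big)-d'\sigma\Big(\frac u{\rho_\sigma d'}\Big)\Big|\le2|u|\Big(1-\frac{d'}d\Big)\le2|u|\log\frac d{d'} .
$$

Consider two members of $\mathcal F$ whose matrices differ by at most $\eta$ times the radii (C.1), and with $\|\log d-\log d'\|_\infty\le\eta$. Along the trajectory of the first, the two transition maps differ by at most $C\eta\beta L$. The second map is $\Gamma$-Lipschitz, so the states differ by at most $C\eta\beta L^2$. The outputs differ by at most $C\eta LR_\infty$.

The number of scalar parameters is $p\le Cm^\sharp(N+d_x)$. By comparing volumes, a maximal $\eta$-separated set of admissible parameters has at most $(3\eta^{-1}\log m)^p$ elements for $\eta\le1$.

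Let $\mathcal G$ be the class of time-averaged losses of members of $\mathcal F$. Its members take values in $[0,B]$ with $B=9\rho_\psi R_\infty+R_y$. In the supremum norm, its diameter is at most $18\rho_\psi R_\infty$, and its covering numbers satisfy

$$
\log\mathcal N(\mathcal G,\varepsilon\rho_\psi R_\infty)\le p\log(C\varepsilon^{-1}L\log m)\qquad(0<\varepsilon\le18).
$$

**Conclusion.** By [14, Theorem 3.3], with probability at least $1-e^{-\delta}$, the expectation of every member of $\mathcal G$ exceeds its empirical mean by at most $2\mathfrak R_n(\mathcal G)+B\sqrt{\delta/(2n)}$. Here $\mathfrak R_n$ is the Rademacher complexity. Dudley's entropy bound gives

$$
\mathfrak R_n(\mathcal G)\le\frac C{\sqrt n}\int_0^\infty\sqrt{\log\mathcal N(\mathcal G,\varepsilon)}\,d\varepsilon\le C\rho_\psi R_\infty\sqrt{\frac{p\log(L\log m)}n},
$$

where we used $m\ge12$. ∎

## D Proof of Proposition 4.8

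Consider the following linear equations for the diagonal entries of $S$:

$$
U^\top SU=I,\qquad\mathrm{Tr}(Z^\top SZ)=\|Z\|_F^2\quad\text{for }Z\in\{X,Y,\widehat W^i,\widehat b^{hi},\mathbf 1\}.
$$

There are at most $4N(4N+1)/2+5\le15N^2$ equations, and $S=I$ solves them. By Carathéodory's theorem for cones, there is a nonnegative solution with at most $m^\sharp$ nonzero entries. We use it in Step 2.

Now $\|v\|_S=\|v\|$ on $E$, and $\|\Pi Du\|\le\|u\|_S$ for every diagonal contraction $D$. By (B.3), the map in Proposition 4.3 is $\gamma$-Lipschitz. Appendix C therefore applies with $\gamma$ in place of $\Gamma$.

By (B.4),

$$
\|w_{t+1}\|\le\gamma\big(\|w_t\|+\|r_t\|_S+\|Wr_t\|_S\big),\qquad
\|\widehat h_t-z_t\|\le\|w_t\|+\|r_t\|+\|r_t\|_S .
$$

Each of $\|r_t\|^2$, $\|r_t\|_S^2$ and $\|Wr_t\|_S^2$ has empirical mean at most $2\lambda N$. Minkowski's inequality gives

$$
\|\widehat h-z\|_{n,T}\le2\sqrt{2\lambda N}\sum_{t=0}^{T-1}\gamma^t.
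$$

We conclude as in the proof of Theorem 4.5. ∎

## E Proof of Theorem 5.1

If all hidden states lie within distance $\eta$ of a subspace $V_0$, then

$$
\widehat N(\lambda)\le\dim V_0+\eta^2/\lambda. \tag{E.1}
$$

Indeed, the eigenvalues of $\widehat\Sigma$ after the largest $\dim V_0$ have sum at most $\eta^2$.

For $p\in\{\pm1\}^m$, let $D_p=\mathrm{diag}(\sigma'(p))$. For both activations, $D_p^3=D_p$ and

$$
\sigma(p+u)=\sigma(p)+D_pu\qquad\text{if }\|u\|_\infty\le1. \tag{E.2}
$$

The next lemma gives a nonexpansive matrix that looks expanding on every small set of nodes.

**Lemma E.1.** *Let $N\le m^\sharp\le N^2/300$. There exist a width $m$, a matrix $W\in\mathbb R^{m\times m}$ with $\|W\|_{op}\le1$, a subspace $V_0$ with $\dim V_0\le N-1$, a unit vector $o$, and a number $\Lambda\ge1+(N/m^\sharp)^a/2000$ with the following property. For each $J$ with $|J|\le m^\sharp$, there are $p\in\{\pm1\}^m$ and $v\in V_0$ such that*

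$$
\sigma(p)\in V_0,\qquad D_p^2v=v,\qquad\langle o,v\rangle>0,\qquad(D_pWv)_J=\Lambda v_J. \tag{E.3}
$$

*Proof.* Choose a power of two $M\in[24m^\sharp/N,48m^\sharp/N)$. Then $6M\le N$. The network is the direct sum of $\lfloor N/(6M)\rfloor$ identical blocks. Each block has an $M\times M$ grid of nodes and $4M$ control nodes.

Define maps from $\mathbb R^M$ to the grid by

$$
(\mathsf R\alpha)_{il}=\frac{\alpha_i}{\sqrt M},\qquad(\mathsf C\alpha)_{il}=\frac1{\sqrt M}\Big(\alpha_l-\frac1M\sum_{l'}\alpha_{l'}\Big).
$$

The map $\mathsf R$ is an isometry, $\mathsf C$ is a partial isometry of rank $M-1$, and their ranges are orthogonal. In each block, let $V_0$ be spanned by these two ranges and the control coordinates. This gives dimension $6M-1$ per block, so $\dim V_0\le N-1$. Let $o$ be the normalized indicator of all grid nodes. Let $H$ be the orthogonal Sylvester–Hadamard matrix of order $M$, whose entries are $\pm M^{-1/2}$.

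There are at least $N/12$ grid rows in total. Given $J$, some row $i$ of some block therefore contains at most $12m^\sharp/N\le M/2$ nodes of $J$. Choose $s\in\{\pm1\}^M$ with $\sum_ls_l=0$ and with $s_l=1$ whenever $(i,l)\in J$. Put $\bar s=s/\sqrt M$ and $\chi=H\mathbf e_i$, where $\mathbf e_i$ is the $i$-th standard basis vector. On all other blocks, take $v=0$ and $p=-\mathbf 1$. It remains to define $W$ on a block, and $p,v$ on the chosen block.

*The ReLU.* Index the control nodes by $(l,\iota_1,\iota_2)\in[M]\times\{\pm1\}^2$. For $b=1,2$, define an isometry $F_b$ by $(F_b\alpha)_{l,\iota_1,\iota_2}=\iota_b\alpha_l/2$.

Let $\Lambda>1$ solve $\Lambda^4=\Lambda^2+1/(16M)$. There is then an angle $\theta$ with $\cos\theta=1/\Lambda$ and $\sin\theta=1/(4\Lambda^2\sqrt M)$. For a grid vector $u$ and a control vector $y$, set

$$
W(u,y)=\big(\cos\theta\,\mathsf R\mathsf R^\top u+\mathsf CF_2^\top y,\ \ \sin\theta\,F_1H\mathsf R^\top u\big).
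$$

Its squared norm is $\|\mathsf R^\top u\|^2+\|\mathsf CF_2^\top y\|^2$, so $\|W\|_{op}\le1$.

Take $p=1$ on row $i$ and on the control nodes $(l,\operatorname{sign}\chi_l,s_l)$, and $p=-1$ elsewhere. Let $v=(\mathsf R\mathbf e_i,y)$, where $y$ equals $\sin\theta/(2\Lambda\sqrt M)$ on these control nodes and vanishes on the others. The first three conditions in (E.3) are immediate.

For the fourth, both sides vanish where $p=-1$. On an active control node, $Wv$ equals $\sin\theta/(2\sqrt M)$, as required. At $(i,l)\in J$, it equals

$$
\frac1{\sqrt M}\Big(\cos\theta+\frac{\sin\theta}{4\Lambda\sqrt M}\Big)=\frac1{\sqrt M}\cdot\frac{\Lambda^2+1/(16M)}{\Lambda^3}=\frac\Lambda{\sqrt M}.
$$

This proves (E.3). Finally,

$$
\Lambda-1=\frac1{16M\Lambda^2(\Lambda+1)}\ge\frac1{40M}\ge\frac N{1920\,m^\sharp}.
$$

*The absolute value.* Split the control nodes into four groups $y_1,\dots,y_4\in\mathbb R^M$. Put $\kappa=1+2/\sqrt M$ and $\Lambda^3=\sqrt{(\kappa^2+1)/2}$. Let $\theta$ be the angle of the rotation that sends $(\kappa,1)$ to $\Lambda^3(1,1)$. Set

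$$
W(u,y_1,\dots,y_4)=\big(\mathsf RH^\top y_3+\mathsf Cy_4,\ H\mathsf R^\top u,\ \mathsf C^\top u,\ \cos\theta\,y_1-\sin\theta\,y_2,\ \sin\theta\,y_1+\cos\theta\,y_2\big).
$$

The ranges of $\mathsf R$ and $\mathsf C$ are orthogonal, so $\|W\|_{op}\le1$.

Take $p=1$ on row $i$ and $p=-1$ on the other rows. On the control groups, take $p=(\sqrt M\chi,-s,\sqrt M\chi,s)$. With $\bar{\mathbf 1}=\mathbf 1/\sqrt M$, let

$$
v=\big(\Lambda^{-1}(\kappa\mathsf R\mathbf e_i-\mathsf C\bar s),\ \Lambda^{-2}\kappa\bar{\mathbf 1},\ \Lambda^{-2}\bar{\mathbf 1},\ \chi,\ \bar s\big).
$$

Here $\sigma(p)=\mathbf 1$ and $D_p=\mathrm{diag}(p)$, and the first three conditions in (E.3) hold. We compute

$$
Wv=\big(\mathsf R\mathbf e_i+\mathsf C\bar s,\ \Lambda^{-1}\kappa\chi,\ -\Lambda^{-1}\bar s,\ \Lambda\bar{\mathbf 1},\ \Lambda\bar{\mathbf 1}\big).
$$

Thus $D_pWv=\Lambda v$ on all control nodes and on all grid nodes outside row $i$. At $(i,l)\in J$, the two sides are $M^{-1/2}+M^{-1}$ and $\kappa M^{-1/2}-M^{-1}$, which agree. Finally, $\Lambda^3\ge(\kappa+1)/2=1+M^{-1/2}$, so

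$$
\Lambda\ge1+\frac1{4\sqrt M}\ge1+\frac1{28}\sqrt{\frac N{m^\sharp}}.\qquad∎
$$

*Proof of Theorem 5.1.* Take $\widehat W^h=\gamma W$, $\widehat W^i=I$ and $\widehat W^o=o^\top$. For each $J$, fix a pair $(p,v)$ from Lemma E.1, normalized so that $\|v\|=1$. Let $K$ be the number of sets $J$, and let $c_1>0$ be the least value of $\langle o,v\rangle$. Neither depends on $T$.

Put $\eta=\min\{1,(\gamma\Lambda)^{1-T}\}$, $\lambda=\eta^2$ and $\eta_t=\eta(\gamma\Lambda)^{t-1}$. Then $\eta_t\le1$ for $t\le T$. To each pair, associate two input sequences by setting $x_1=x_1'=p+\eta D_pv$ and, for $t\ge2$,

$$
x_t'=p-\gamma W\sigma(p),\qquad x_t=x_t'+\gamma\eta_{t-1}D_p(\Lambda v-D_pWv).
$$

These inputs are bounded independently of $T$. By (E.3), they agree on $J$. We use the uniform distribution on the list of these $2K$ sequences.

On input $x$, the hidden state is $h_t=\sigma(p)+\eta_tv\in V_0$. For $t=1$, this is (E.2). Inductively, the argument of $\sigma$ at time $t\ge2$ is

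$$
p+\eta_tD_pv+\gamma\eta_{t-1}(I-D_p^2)Wv .
$$

The last two terms have disjoint supports and entries bounded by one. Hence (E.2) applies and proves the claim.

On input $x'$, the vector $\sigma(p)$ is a fixed point of the $\gamma$-Lipschitz transition map for $t\ge2$. So the hidden state satisfies $\|h_t'-\sigma(p)\|\le\gamma^{t-1}\eta$. By (E.1), every sample has $\widehat N(\lambda)\le N$.

Choose $T_0$ with $c_1\Lambda^{T_0-1}\ge2$. For $T\ge T_0$,

$$
\widehat f_T(x)-\widehat f_T(x')\ge\eta\gamma^{T-1}(c_1\Lambda^{T-1}-1)\ge c_1\eta_T/2 .
$$

A $J$-predictor gives the same output on the two sequences associated with $J$. Therefore

$$
\Psi(g)\ge\frac{c_1}{4KT}(\gamma\Lambda)^{T-1}\sqrt\lambda.\qquad∎
$$

## F Proof of Theorem 5.3

Let $M\ge2m^\sharp$ be a power of two, and let $H$ be as in Appendix E. Put $\theta=1/(2\tau)$ and $\eta^2=\lambda(N-1)/2$. The hidden state is $(u,v,w)\in\mathbb R^M\times\mathbb R^M\times\mathbb R$, the output is $w$, and

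$$
\widehat W^ix=(x,0,0),\qquad\widehat W^h(u,v,w)=\gamma\Big(0,\ Hu,\ \sqrt{\theta/M}\,\mathbf 1^\top v+\sqrt{1-\theta}\,w\Big).
$$

Then $\|\widehat W^h\|_{op}\le\gamma$. With probability $1/2$, the input is identically zero. Otherwise it is identically $\eta\mathbf e_l$, with $l$ uniform on $[M]$. Every hidden state lies within $\sqrt2\eta$ of the $w$-axis, so (E.1) gives $\widehat N(\lambda)\le N$.

On the input $\eta\mathbf e_l$, we have $v_t=\gamma\eta\,\sigma(H\mathbf e_l)$ for $t\ge2$. At least half of the entries of $H\mathbf e_l$ are positive, so $\mathbf 1^\top v_t/\sqrt M\ge\gamma\eta/2$. Hence

$$
w_t\ge\frac{\gamma^2\eta\sqrt\theta}2\sum_{r=0}^{t-3}\big(\gamma\sqrt{1-\theta}\big)^r\qquad(t\ge3).
$$

Since $\tau\ge2$ and $\gamma\ge1-1/\tau$, each summand with $r\le\tau$ is at least $1/8$. If $t\ge\max\{3,T/2\}$, there are at least $\tau/6$ such summands. Thus $w_t\ge c\eta\sqrt\tau$ for at least a third of the times $t\le T$.

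For at least $M/2$ indices $l$, the node $u_l$ is not in $J$. A $J$-predictor cannot distinguish the corresponding inputs from the zero input, whose labels vanish. Pair each such input, of probability $1/(2M)$, with an equal share of the probability of the zero input. The triangle inequality then gives

$$
\Psi(g)\ge\frac M2\cdot\frac1{2M}\cdot\frac13\cdot c\,\eta\sqrt\tau .
$$

Since $\eta^2\ge\lambda N/4$, the theorem follows. ∎
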